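# Polynomial-Time Convergence of Large-Step Primal-Dual Interior Point Algorithms for Semidefinite Programming under a Ratio-Test Step Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear programs, Kojima, Megiddo and Mizuno controlled the step length by the ratio test alone: take a fixed fraction of the step to the boundary, or a multiple of its square when it falls below a threshold. We prove that this rule remains polynomial for semidefinite programs of order $n$. The starting point is strictly feasible and well centered, the centering parameter lies between a positive constant and $1/2$, and the fraction is any constant in $[1/2,1)$. The duality gap is then reduced by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ iterations with the Nesterov–Todd direction, and in $O(n\log^{25}(2n)\log(1/\epsilon))$ iterations with the HKM direction. Above the threshold, the primal and dual step lengths may differ, provided that they reduce the gap by a fixed factor. Global convergence holds even without centering. The neighborhood that the rule preserves in linear programming is not preserved here. Instead, a commutator estimate shows that every large step restores the harmonic mean of the complementarity eigenvalues.

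**Key words:** Primal-Dual Interior Point Algorithm, Semidefinite Program, Large Step, Ratio Test, Polynomial-Time Convergence

## 1. Introduction

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in R^m$. Writing $X\bullet Z=\operatorname{tr}(X^TZ)$, we study the pair

$$
\begin{array}{lll}
\text{(P)}&\text{Minimize } C\bullet X&\text{subject to } A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0,\\
\text{(D)}&\text{Maximize } b^Ty&\text{subject to } \sum_i y_iA_i+Z=C,\ Z\succeq0.
\end{array}
$$

Let $S_{++}$ be the set of feasible $(X,y,Z)$ with $X,Z\succ0$. For such a point, define

$$
\mu=\frac{X\bullet Z}{n},\qquad \pi=\frac{\lambda_{\min}(XZ)}{\mu}.
$$

The duality gap is $n\mu$, and $\pi=1$ exactly on the central trajectory.

For a centering parameter $\beta\in[0,1)$, the search direction solves $A_i\bullet\Delta X=0$, $\sum_i\Delta y_iA_i+\Delta Z=0$, and one of

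$$
\begin{array}{ll}
\text{(NT)}&\Delta X+G\,\Delta Z\,G=\beta\mu Z^{-1}-X,\quad\text{where } G\succ0,\ GZG=X,\\
\text{(HKM)}&\Delta X+\operatorname{Sym}(X\,\Delta Z\,Z^{-1})=\beta\mu Z^{-1}-X.
\end{array}
$$

Here $\operatorname{Sym}M=(M+M^T)/2$. The first direction is due to Nesterov and Todd [10]. The second is due to Helmberg, Rendl, Vanderbei and Wolkowicz [2], Kojima, Shindoh and Hara [5], and Monteiro [7]. Both are uniquely defined on $S_{++}$. The next iterate is

$$
(X+\alpha_p\Delta X,\ y+\alpha_d\Delta y,\ Z+\alpha_d\Delta Z).
$$

The *ratio test* computes

$$
\hat\alpha_p=\sup\{\alpha:X+\alpha\Delta X\succeq0\},\quad
\hat\alpha_d=\sup\{\alpha:Z+\alpha\Delta Z\succeq0\},\quad
\hat\alpha=\min\{\hat\alpha_p,\hat\alpha_d\}.
$$

Implementations such as SDPT3 (see [3]) base their steps on large fractions of $\hat\alpha_p$ and $\hat\alpha_d$, as linear programming codes have long done [6]. The standard complexity results concern other algorithms, which use a potential function or confine the iterates to a neighborhood of the central trajectory. When the wide neighborhood $\pi\ge\sigma$ is enforced, Monteiro [7] obtained $O(n^{3/2}\log(1/\epsilon))$ iterations for HKM. Monteiro and Zhang [8] obtained $O(n\log(1/\epsilon))$ for NT.

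For linear programs, Kojima, Megiddo and Mizuno [4] removed the need for such devices. Their common step length is

$$
\alpha_p=\alpha_d=\alpha=\begin{cases}\theta\hat\alpha&\text{if }\hat\alpha\ge\alpha^*,\\ \theta\hat\alpha^2/\alpha^*&\text{if }\hat\alpha<\alpha^*,\end{cases}\tag{1}
$$

for instance with $\theta=0.9995$ and $\alpha^*=10^{-4}$. They proved that a neighborhood $\pi\ge\sigma$ is then invariant, with $\sigma$ independent of $n$ for fixed parameters.

Their proof treats each product $x_jz_j$ separately, and its conclusion fails for matrices. The Appendix gives points with arbitrarily small $\pi$ at which one NT step with $\theta=0.9995$ divides $\pi$ by more than $10^4$. Each large step might therefore appear able to cost a constant factor in centrality, eventually forcing exponentially small steps. We show that this cannot happen.

We consider two rules. The first is Rule G of [4], in the general form given there.

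**Rule G.** Fix $0\le\bar\beta<1$, $0<\omega<1$, $0<\bar\theta\le\theta^*<1$ and $\alpha^*>0$. Each iteration either moves to any point of $S_{++}$ with $\mu^{k+1}\le(1-\omega)\mu^k$, or uses (1) with $\beta\in[0,\bar\beta]$ and $\theta\in[\bar\theta,\theta^*]$.

**Rule Q.** Fix $0<\beta^*\le1/2\le\theta^*<1$, $0<\alpha^*\le1$ and $0<\omega\le\alpha^*/4$. Each iteration chooses $\beta\in[\beta^*,1/2]$. If $\hat\alpha<\alpha^*$, it uses (1) with $\theta\in[1/2,\theta^*]$. Otherwise it takes any finite step lengths such that

$$
\hat\alpha/2\le\alpha_p\le\theta^*\hat\alpha_p,\qquad
\hat\alpha/2\le\alpha_d\le\theta^*\hat\alpha_d,\qquad
\mu^{k+1}\le(1-\omega)\mu^k.\tag{2}
$$

When $\hat\alpha\ge\alpha^*$, the common step $\theta\hat\alpha$ satisfies (2), by (3) below. Thus Rule Q contains the polynomial-time Rule P of [4], and also admits different primal and dual steps.

The results are as follows.

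(i) Under Rule G the gap tends to zero, for both directions and from every point of $S_{++}$ (Theorem 3.1). This includes affine scaling, $\beta=0$. Muramatsu and Vanderbei [9] showed that HKM affine scaling with other step lengths can converge to a non-optimal point.

(ii) A large step restores a bound on $\operatorname{tr}((XZ)^{-1})$. For NT the bound is independent of the centrality before the step. For HKM it depends on that centrality only logarithmically (Theorem 4.1).

(iii) Under Rule Q, with fixed parameters and $\pi^0$ bounded away from zero, NT needs $O(n\log(1/\epsilon))$ iterations. HKM needs at most a polylogarithmic factor more (Theorem 5.1).

The ratio test thus attains the bound of [8], and has a smaller power of $n$ than the bound of [7], with no neighborhood imposed. We know of no published polynomial bound for these two Newton iterations under such step control.

The results assume exact arithmetic and feasible iterates. They do not cover second-order correctors or the removal of the safeguard in (1). The constants, and the exponent of the logarithm, are large and have not been optimized.

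## 2. Notation

A superscript $k$ marks the $k$th iterate and is often omitted. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. Besides $\pi$ we use

$$
h=\frac{\mu}{n}\operatorname{tr}(X^{-1}Z^{-1}),\qquad\text{which satisfies } 1\le h\le\frac1\pi\le nh.
$$

Up to normalization, $h$ is the gradient proximity measure of [10]. The algorithms compute neither $\pi$ nor $h$.

Put $X(\alpha)=X+\alpha\Delta X$ and $Z(\alpha)=Z+\alpha\Delta Z$. Since $\Delta X\bullet\Delta Z=0$, both directions give

$$
X(\alpha)\bullet Z(\alpha)=(1-\alpha(1-\beta))\,n\mu,\qquad\text{so that }\hat\alpha\le\frac1{1-\beta}.\tag{3}
$$

In particular, $\hat\alpha\le2$ under Rule Q.

When studying one iteration, we normalize $\mu=1$ and use the following symbols.

- $w_1,\dots,w_n$: the eigenvalues of $XZ$. Their sum is $n$ and their minimum is $\pi$.
- $W=\operatorname{diag}(w_i)$ and $V=W^{1/2}$.
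- $\ell$: an upper bound on the number of intervals $(2^{j-1},2^j]$, $j$ an integer, that contain some $w_i$.
- $\varphi=\alpha/\hat\alpha$, $\ t=\alpha\beta$ and $r=t/\pi$, for a common step $\alpha\in(0,\hat\alpha)$.
- $\lambda(\alpha)=\lambda_{\min}(X(\alpha)Z(\alpha))$ and $\psi(\alpha)=\operatorname{tr}(X(\alpha)^{-1}Z(\alpha)^{-1})$.

The gap does not increase, so a common step gives $\pi^{k+1}\ge\lambda(\alpha)$ and $h^{k+1}\le\psi(\alpha)/n$.

The directions and all these quantities are invariant under $(X,Z)\mapsto(PXP^T,P^{-T}ZP^{-1})$. For NT we may therefore assume $X=Z=V$, and then

$$
X(\alpha)+Z(\alpha)=(2-\alpha)V+tV^{-1}.\tag{4}
$$

For HKM we may assume $X=W$ and $Z=I$, and then

$$
X(\alpha)+\operatorname{Sym}(WZ(\alpha))=(2-\alpha)W+tI.\tag{5}
$$

If $0\le\alpha'\le\alpha\le\vartheta\hat\alpha_p$ with $0<\vartheta<1$, then

$$
X(\alpha)-(1-\vartheta)X(\alpha')=\vartheta X\Big(\frac{\alpha-(1-\vartheta)\alpha'}{\vartheta}\Big)\succeq0,\tag{6}
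$$

and similarly for $Z$. In the semidefinite order, $\lambda_{\min}(XZ)$ increases and $\operatorname{tr}(X^{-1}Z^{-1})$ decreases with each argument. Hence

$$
\lambda(\alpha)\ge(1-\varphi)^2\lambda(\alpha'),\qquad\psi(\alpha)\le(1-\varphi)^{-2}\psi(\alpha')\qquad(0\le\alpha'\le\alpha).\tag{7}
$$

## 3. Global convergence under Rule G

**Theorem 3.1.** *Let the iterates start in $S_{++}$ and follow Rule G with the NT or the HKM direction. Then $\mu^k\to0$.*

The proof rests on four lemmas, all of which are used again later.

**Lemma 3.2.** *For both directions, $\hat\alpha^2\ge\pi/(4nh)$.*

*Proof:* We have $\|\beta V^{-1}-V\|_F^2=n(\beta^2h-2\beta+1)\le nh$. For NT, orthogonality gives $\|\Delta X\|_F,\|\Delta Z\|_F\le\sqrt{nh}$, and the claim follows from $V\succeq\sqrt\pi I$.

For HKM, take the inner product of the Newton equation with $\Delta Z$:

$$
\|V\Delta Z\|_F^2=(\beta I-W)\bullet\Delta Z\le\sqrt{nh}\,\|V\Delta Z\|_F.
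$$

Thus $\Delta Z$ and $V\Delta ZV^{-1}$ have norm at most $\sqrt{nh/\pi}$. It follows that

$$
V^{-1}\Delta XV^{-1}=\beta W^{-1}-I-\operatorname{Sym}(V\Delta ZV^{-1})\succeq-2\sqrt{nh/\pi}\,I.\qquad∎
$$

Inequality (7) permits a loss of order $\varphi$. The next lemmas reduce it to order $\varphi^2$ and add a gain from centering.

**Lemma 3.3.** *For NT, if $\hat\alpha\le2$, then*

$$
\sqrt{\lambda(\alpha)/\pi}\ \ge\ 1-\varphi^2-\frac\alpha2+(1-\varphi)^2\frac r{2+r}.
$$

*Proof:* Let $M$ be the right side of (4), and write $X(\alpha)=M/2+U$ and $Z(\alpha)=M/2-U$. Put $f=\varphi-\alpha/2\in[0,\varphi]$ and

$$
D=M/2-(1-\varphi)V=fV+\tfrac t2V^{-1}\preceq(\varphi+r/2)V.
$$

By (6), $-D\preceq U\preceq D$. Let $\rho=(\varphi+r/2)/(1+r/2)$. For vectors $p=u+v$ and $q=u-v$,

$$
\begin{aligned}
p^TX(\alpha)p+q^TZ(\alpha)q&=u^TMu+v^TMv+4u^TUv\\
&\ge2u^T(M/2-\rho D)u+2v^T(M/2-D/\rho)v.
\end{aligned}
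$$

The last term is nonnegative, because $1/\rho-1=(1-\varphi)/(\varphi+r/2)$.

The diagonal entries of $M/2-\rho D$ are $\chi(\sqrt{w_i})$, where

$$
\chi(x)=(1-\varphi)\Big(x+\frac{fx+t/(2x)}{1+r/2}\Big).
$$

This function increases for $x\ge\sqrt\pi$. With $s=\chi(\sqrt\pi)$, we obtain

$$
p^TX(\alpha)p+q^TZ(\alpha)q\ge2s\|u\|^2\ge2s\,p^Tq.
$$

The choice $q=sZ(\alpha)^{-1}p$ shows that $X(\alpha)\succeq s^2Z(\alpha)^{-1}$, that is, $\lambda(\alpha)\ge s^2$. Finally,

$$
s/\sqrt\pi=(1-\varphi)\Big(1+f+(1-f)\frac r{2+r}\Big),
$$

which is at least the stated bound. ∎

**Lemma 3.4.** *Let $0\preceq Y\preceq\delta I$, let $D$ be diagonal with $0\preceq D\preceq\delta I$, and put $F=VYV^{-1}$. If $S=D-\operatorname{Sym}F\succeq0$, then $\|S\|\le2.5\,\ell\delta$ and $\|F\|\le6.5\,\ell\delta$.*

*Proof:* Group the indices by the dyadic interval containing $w_i$, and number the groups in increasing order. The blocks $F_{ij}$ with $i\le j$ have norm at most $\sqrt2\delta$. Hence the diagonal blocks of $S$ have norm at most $(1+\sqrt2)\delta$. Since $S\succeq0$, so do all its blocks.

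For $i>j$, the block $F_{ij}=-2S_{ij}-F_{ji}^T$ has norm at most $(2+3\sqrt2)\delta$. The norm of a matrix with at most $\ell\times\ell$ blocks is at most $\ell$ times the largest block norm. ∎

**Lemma 3.5.** *For HKM, suppose that $\hat\alpha\le2$ and*

$$
\xi:=\alpha+144\ell^2\varphi^2+36\ell^2r^2<1.
$$

*Then $\lambda(\alpha)\ge(1-\xi+r)\pi$ and $\psi(\alpha)\le nh/(1-\xi)$.*

*Proof:* Put

$$
Y=Z(\alpha)-(1-\varphi)I,\qquad S=V^{-1}X(\alpha)V^{-1}-(1-\varphi)I.
$$

Both are positive semidefinite. By (5), $S=D-\operatorname{Sym}F$, where $F=VYV^{-1}$ and $D=(2\varphi-\alpha)I+tW^{-1}$. Also $0\preceq D\preceq\delta I$ for $\delta=2\varphi+r$.

It follows that $\operatorname{Sym}(WY)\preceq\delta W$. Evaluating this on the eigenvectors of $Y$ gives $Y\preceq\delta I$. By Lemma 3.4,

$$
\|(S-\varphi I)(F-\varphi I)\|\le2.5\ell\delta\cdot7\ell\delta\le\xi-\alpha.
$$

Since $\alpha^2\Delta X\Delta Z=V(S-\varphi I)(F-\varphi I)V$, we get

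$$
\operatorname{Sym}(X(\alpha)Z(\alpha))=(1-\alpha)W+tI+\alpha^2\operatorname{Sym}(\Delta X\Delta Z)\succeq(1-\xi)W+tI.
$$

Now let $T$ be any matrix with $\operatorname{Sym}T\succ0$. Its real eigenvalues are at least $\lambda_{\min}(\operatorname{Sym}T)$. Moreover, $\operatorname{Sym}(T^{-1})\preceq(\operatorname{Sym}T)^{-1}$, because $\|(I+K)^{-1}\|\le1$ for skew-symmetric $K$. Applying these standard facts to $T=X(\alpha)Z(\alpha)$ proves both assertions. ∎

**Proof of Theorem 3.1:** As in [4], we compare the loss of centrality with the decrease of the gap. Suppose that $\mu^k$ has a positive limit. Then (1) is used from some iteration on, and $\sum\alpha^k<\infty$ by (3). Consequently $\hat\alpha^k\to0$ and $\varphi^k\to0$, and eventually $\varphi^2\le\alpha/\alpha^*$.

We claim that $\pi^{k+1}\ge(1-c\alpha^k)\pi^k$ for large $k$, with $c$ independent of $k$. For NT this follows from Lemma 3.3.

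For HKM take $\ell=n$. If $r\le1/(72n^2)$, Lemma 3.5 gives

$$
\lambda(\alpha)/\pi\ge1-\alpha-144n^2\varphi^2+r/2.
$$

If $r$ is larger, apply the same lemma to the shorter step for which $r=1/(72n^2)$, and then use (7). For large $k$ this gives

$$
\lambda(\alpha)/\pi\ge(1-\varphi)^2\Big(1-\alpha-144n^2\varphi^2+\frac1{144n^2}\Big)\ge1.
$$

The claim follows, and hence $\inf_k\pi^k>0$. But $\hat\alpha^2\ge\pi^2/(4n)$ by Lemma 3.2, which contradicts $\hat\alpha^k\to0$. ∎

## 4. Recovery of centrality after a large step

In linear programming, a step with $\alpha\le\hat\alpha/2$ leaves every product $x_jz_j$ at least $t/2$, however small it was before. The example in the Appendix rules this out for eigenvalues. The next theorem provides a substitute in an averaged form.

**Theorem 4.1.** *Let $0<\beta\le1/2$ and $0<\alpha\le\hat\alpha/2$. Then*

$$
\psi(\alpha)\le\frac{32\,n}{t^2}\quad\text{for NT},\qquad
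\psi(\alpha)\le\frac{81\,\ell n}{t^2}\quad\text{for HKM}.
$$

In both proofs, the error due to noncommutativity is bounded in Frobenius norm by means of the *new duality gap*. Throughout this section $X$ and $Z$ stand for $X(\alpha)$ and $Z(\alpha)$. By (3),

$$
\alpha\le1,\qquad t\le1/2,\qquad\|Z^{1/2}X^{1/2}\|_F^2=X\bullet Z\le n.\tag{8}
$$

**Proof of Theorem 4.1 for NT:** Put $M=X+Z$, $N=M^{-1}$, $Y=N^{1/2}XN^{1/2}$ and $\bar Y=I-Y$. Then

$$
\psi(\alpha)=\|Y^{-1/2}N\bar Y^{-1/2}\|_F^2,\qquad X\bullet Z=\operatorname{tr}(YM\bar YM).
$$

By (4) and (6), $X,Z\succeq V/2\succeq(t/2)N$. Thus $Y,\bar Y\succeq(t/2)N^2$, and so

$$
\|Y^{-1/2}N\|\le\sqrt{2/t},\qquad\|N\bar Y^{-1/2}\|\le\sqrt{2/t}.\tag{9}
$$

Work in an eigenbasis of $Y$, whose eigenvalues $y_i$ lie in $(0,1)$. Since $(y_i-y_j)^2\le y_i(1-y_j)+y_j(1-y_i)$, we have

$$
\|YM-MY\|_F^2=\sum_{i,j}(y_i-y_j)^2M_{ij}^2\le2\,X\bullet Z\le2n.\tag{10}
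$$

Now use the identity

$$
N=YN+N\bar Y+N(YM-MY)N.
$$

Multiply it by $Y^{-1/2}$ on the left and by $\bar Y^{-1/2}$ on the right. By (9) and (10),

$$
\sqrt{\psi(\alpha)}\le2\sqrt{2n/t}+\frac2t\sqrt{2n}\le\frac{4\sqrt{2n}}t.\qquad∎
$$

**Proof of Theorem 4.1 for HKM:** Put $M=(2-\alpha)W+tI$ and $K=(ZW-WZ)/2$. The matrix $K$ is skew-symmetric, and (5) reads

$$
X+WZ=M-K.
$$

By (6), $X\succeq W/2$ and $Z\succeq I/2$. Write $\tilde X=M^{-1/2}XM^{-1/2}$, and define $\tilde Z$ and $\tilde K$ in the same way. Since $M$ commutes with $W$,

$$
\tilde X+\operatorname{Sym}(W\tilde Z)=I,\qquad\tilde K=(\tilde ZW-W\tilde Z)/2.\tag{11}
$$

*Preliminary bounds.* We have $\operatorname{Sym}(W(W^{-1}M-Z))=X\succeq0$. Evaluating this on the eigenvectors of $W^{-1}M-Z$ shows that $Z\preceq W^{-1}M$. Hence Lemma 3.4 applies with $Y=V\tilde ZV$, $D=I$ and $\delta=1$, and gives

$$
\|\tilde X\|\le2.5\,\ell.\tag{12}
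$$

The same bound on $Z$ gives $\|(2-\alpha)Z^{1/2}WM^{-1}\|\le\sqrt2$. Both $\|Z^{-1/2}\|_F^2$ and $\|X^{1/2}\|_F^2$ are at most $2n$. Using $tM^{-1}=I-(2-\alpha)WM^{-1}$ and (8), we obtain

$$
\|Z^{1/2}M^{-1}Z^{-1/2}\|_F\le\frac{3\sqrt n}t,\qquad
(\tilde X\bullet\tilde Z)^{1/2}=\|Z^{1/2}M^{-1}X^{1/2}\|_F\le\frac{3\sqrt n}t.\tag{13}
$$

*The commutator.* In an eigenbasis of $\tilde Z$, with eigenvalues $z_i>0$, the diagonal of $\tilde K$ vanishes. For $i\ne j$, (11) gives

$$
|\tilde K_{ij}|=\tfrac12|z_i-z_j||W_{ij}|\le\tfrac12(z_i+z_j)|W_{ij}|=|\tilde X_{ij}|.
$$

Therefore

$$
\|\tilde Z^{1/2}\tilde K\|_F^2\le\|\tilde Z^{1/2}\tilde X\|_F^2\le\|\tilde X\|\,(\tilde X\bullet\tilde Z)\le\frac{22.5\,\ell n}{t^2}.\tag{14}
$$

*Conclusion.* Let $Q=(M-K)^{-1}Z^{-1/2}$. Then $M^{1/2}Q=(I-\tilde K)^{-1}M^{-1/2}Z^{-1/2}$, so by (12)

$$
\|M^{1/2}Q\|^2\le2/t,\qquad\|X^{1/2}Q\|^2\le5\ell/t.
$$

We also have $Q=M^{-1}Z^{-1/2}+M^{-1/2}\tilde KM^{1/2}Q$. By (13) and (14),

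$$
\|Z^{1/2}Q\|_F\le\frac{3\sqrt n}t+\frac{\sqrt{45\ell n}}{t^{3/2}}\le\frac{9\sqrt{\ell n}}{t^{3/2}}.
$$

Take the inner product of $(X+WZ)Q=Z^{-1/2}$ with $ZQ$. With (8), this gives

$$
\|VZQ\|_F^2=(Z^{1/2}Q)\bullet(I-Z^{1/2}XQ)
\le\frac{9\sqrt{\ell n}}{t^{3/2}}\sqrt n\,\big(1+\sqrt{5\ell/t}\big)\le\frac{27\ell n}{t^2}.
$$

Finally, $X^{-1/2}Z^{-1/2}=X^{1/2}Q+(X^{-1/2}V)VZQ$ and $\|X^{-1/2}V\|\le\sqrt2$. Hence

$$
\sqrt{\psi(\alpha)}\le\sqrt{5\ell n/t}+\frac{\sqrt{54\ell n}}t\le\frac{9\sqrt{\ell n}}t.\qquad∎
$$

## 5. Polynomial-time convergence under Rule Q

**Theorem 5.1.** *Let the iterates start in $S_{++}$ and follow Rule Q, and let $0<\epsilon\le1/2$. Then $\mu^k\le\epsilon\mu^0$ as soon as*

$$
\begin{array}{ll}
k\ge c\,n\log(1/\epsilon)&\text{for the NT direction},\\
k\ge c\,n\log^{25}(2n)\log(1/\epsilon)&\text{for the HKM direction}.
\end{array}
$$

*Here $c$ is bounded by a fixed polynomial in $1/\beta^*$, $1/(1-\theta^*)$, $1/\alpha^*$, $1/\omega$ and $1/\pi^0$.*

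The bounds therefore remain polynomial when these five quantities grow polynomially with $n$. An example is the choice $\beta=1/n$ of [6].

Let $\varphi_0\in(0,1/20]$ be a number to be fixed for each direction. Call an iteration *short* if $\hat\alpha<\alpha^*$ and $\varphi\le\varphi_0$, and *long* otherwise. In a short iteration, (1) and Lemma 3.2 give

$$
\varphi^2\le\frac{\alpha}{\alpha^*}\le2\varphi^2,\qquad\alpha\ge\frac\pi{8nh}.\tag{15}
$$

Define

$$
\omega_0=\min\{\omega,\ \varphi_0^2\alpha^*/2\},\qquad B=\big((1-\theta^*)\varphi_0^2\alpha^*\beta^*\big)^{-2}.
$$

**Lemma 5.2.** *A long iteration satisfies $\mu^{k+1}\le(1-\omega_0)\mu^k$ and $\pi^{k+1}\ge(1-\theta^*)^2\pi^k$. Moreover, $h^{k+1}\le32B$ for NT, and $h^{k+1}\le81\ell B$ for HKM.*

*Proof:* If $\hat\alpha<\alpha^*$, then $\varphi=\theta\hat\alpha/\alpha^*>\varphi_0$. So every long iteration has $\hat\alpha\ge\varphi_0\alpha^*$, and both of its step lengths are at least $\alpha'=\varphi_0\hat\alpha\ge\varphi_0^2\alpha^*$. The bound on $\mu^{k+1}$ follows from (2) or (3).

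By (6), $X^{k+1}$ dominates both $(1-\theta^*)X$ and $(1-\theta^*)X(\alpha')$, and likewise for $Z^{k+1}$. The first comparison bounds $\pi^{k+1}$. The second, together with Theorem 4.1 at $\alpha'$, bounds $h^{k+1}$. ∎

The next lemma charges the iterations spent near the boundary to the long steps that led there.

**Lemma 5.3.** *Let $\kappa,\gamma,\pi_1\in(0,1]$. Suppose that every short iteration satisfies $\alpha\ge\kappa\pi^k$, and also satisfies $\pi^{k+1}\ge(1+\gamma)\pi^k$ if $\pi^k\le\pi_1$. Put $\eta=\log(1/\epsilon)$. If $\mu^k>\epsilon\mu^0$, then*

$$
k\le\frac\eta{\omega_0}+\frac{8\eta}{\kappa\pi_1}+\frac2\gamma\Big(\log\frac1{\pi^0}+\frac{2\eta}{\omega_0}\log\frac1{1-\theta^*}\Big).
$$

*Proof:* There are at most $\eta/\omega_0$ long iterations. A short iteration with $\pi>\pi_1/4$ multiplies the gap by at most $1-\kappa\pi_1/8$. These facts account for the first two terms.

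For the other iterations, consider

$$
\Phi=\max\{0,\ \log(\pi_1/(2\pi))\}.
$$

Initially $\Phi\le\log(1/\pi^0)$. A long iteration increases $\Phi$ by at most $2\log(1/(1-\theta^*))$. A short iteration never increases it: either $\pi^k\le\pi_1$ and $\pi$ grows, or $\pi^{k+1}\ge\pi_1/2$ by (7).

A short iteration with $\pi\le\pi_1/4$ decreases $\Phi$ by at least $\log(1+\gamma)\ge\gamma/2$. This gives the last term. ∎

For NT we also need a sharp estimate of $h$ during short iterations.

**Lemma 5.4.** *For NT, if $\beta>0$, $\hat\alpha\le2$ and $\varphi\le1/8$, then*

$$
\psi(\alpha)\le\sum_i\frac1{w_i}\Big(1+2\alpha+10\varphi^2-\frac16\min\{t/w_i,1\}\Big).
$$

*Proof:* Write $X(\alpha)=(1-\varphi)V(I+E)V$ and $Z(\alpha)=(1-\varphi)V(I+F)V$. By (4) and (6), $E,F\succeq0$ and $E+F=\Sigma=\operatorname{diag}(s_i)$, where

$$
s_i=\frac{2\varphi-\alpha+t/w_i}{1-\varphi}.
$$

On symmetric matrices, use the inner product $\langle P,P'\rangle=\operatorname{tr}(V^{-1}PV^{-1}P')$. Define $J$ by

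$$
I-J=\tfrac12\big((I+E)^{-1}+(I+F)^{-1}\big).
$$

Convexity of the matrix inverse gives $0\preceq J\preceq\bar J:=\Sigma(2I+\Sigma)^{-1}$, and hence $\langle J,J\rangle\le\langle J,\bar J\rangle$. Thus

$$
\begin{aligned}
(1-\varphi)^2\psi(\alpha)&=\langle(I+E)^{-1},(I+F)^{-1}\rangle\le\langle I-J,I-J\rangle\\
&\le\sum_i\frac1{w_i}\Big(1-\frac{4+s_i}{2+s_i}J_{ii}\Big).
\end{aligned}\tag{16}
$$

For $x\ge0$ and real $u$, we have $x/(1+x)\ge2ux-u^2(x+x^2)$. Apply this to $E$ and $F$ with $u=1/(1+s_i)$ to obtain

$$
2J_{ii}\ge\frac{s_i}{1+s_i}-\frac{(E^2+F^2)_{ii}-s_i^2}{(1+s_i)^2}.\tag{17}
$$

We show that the last terms of (17) make a nonpositive total contribution to (16). Write $E=\Sigma^{1/2}T\Sigma^{1/2}$ with $0\preceq T\preceq I$. Then

$$
(E^2+F^2)_{ii}=s_i\sum_jk_{ij}s_j,\qquad k_{ij}=(T_{ij})^2+((I-T)_{ij})^2.
$$

The matrix $(k_{ij})$ is symmetric and nonnegative, with row sums at most $1$. The contribution in question is

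$$
\frac12\sum_ig_i\Big(\sum_jk_{ij}s_j-s_i\Big),\qquad g_i=\frac{s_i(4+s_i)}{w_i(2+s_i)(1+s_i)^2}.\tag{18}
$$

Here $1/w_i$ is a positive constant times $s_i-\bar s$, where $\bar s=(2\varphi-\alpha)/(1-\varphi)\ge0$. As a function of $s=s_i$, the logarithm of $g_i$ therefore has derivative at least

$$
\frac2{s(1+s)}-\frac2{(2+s)(4+s)}>0.
$$

It follows that $g_is_j+g_js_i\le g_is_i+g_js_j$, so (18) is nonpositive. We conclude that

$$
(1-\varphi)^2\psi(\alpha)\le\sum_i\frac1{w_i}\Big(1-\frac{s_i(4+s_i)}{2(1+s_i)(2+s_i)}\Big)\le\sum_i\frac1{w_i}\Big(1-\frac{s_i}{1+2s_i}\Big).
$$

Put $a=2\varphi-\alpha\in[0,1/4]$ and $r_i=t/w_i$. Since $s_i\ge a+r_i$,

$$
\frac{s_i}{1+2s_i}\ge\frac a{1+2a}+\frac{r_i}{(1+2a)(1+2a+2r_i)}\ge2\varphi-\alpha-8\varphi^2+\frac16\min\{r_i,1\}.
$$

Substituting this and dividing by $(1-\varphi)^2\ge49/64$ proves the lemma. ∎

**Proof of Theorem 5.1 for NT:** Take $\varphi_0=1/20$ and $H=\max\{1/\pi^0,32B\}$. We first show that $h^k\le H$ for all $k$. This holds initially, and after every long iteration by Lemma 5.2.

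In a short iteration, put $\xi=12\alpha/\alpha^*$ and $\bar w=\alpha^*\beta^*/144$. By (15), $2\alpha+10\varphi^2\le\xi\le1/12$. If $w_i\le\bar w$, then $\min\{t/w_i,1\}\ge12\xi$. So Lemma 5.4 gives

$$
\psi(\alpha)\le\sum_{w_i\le\bar w}\frac{1-\xi}{w_i}+\sum_{w_i>\bar w}\frac{1+\xi}{w_i}\le(1-\xi)nh+\xi\,\frac{2n}{\bar w}.
$$

Since $2/\bar w\le H$, the bound $h\le H$ is preserved. By (15), every short iteration thus has $\alpha\ge\kappa\pi$, with $\kappa=1/(8nH)$.

Next let $\pi_1=\alpha^*\beta^*/16$. A short iteration with $\pi\le\pi_1$ has $\min\{r,1\}\ge16\alpha/\alpha^*$. By Lemma 3.3,

$$
\sqrt{\pi^{k+1}/\pi^k}\ge1-\frac{2\alpha}{\alpha^*}+\frac14\min\{r,1\}\ge1+\frac18\min\{r,1\}.
$$

As $r\ge\beta^*\kappa$, Lemma 5.3 applies with $\gamma=\beta^*\kappa/4$ and gives the stated bound. ∎

**Proof of Theorem 5.1 for HKM:** For a positive integer $\ell$, define

$$
r_0=\frac1{720\ell^3},\quad\varphi_0=\frac{r_0}{20\ell},\quad\pi_1=\frac{\alpha^*\beta^*}{2900\ell^3},\quad H=\max\{1/\pi^0,\ 81\ell B\}.
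$$

Note that $H\ge2/\pi_1$ and $H=O(\ell^{17})$. Here and below, implied constants depend polynomially on the five quantities in the theorem. Fix the least $\ell$ with $2^\ell\ge8n^2H$, so that $\ell=O(\log(2n))$.

We prove by induction that

$$
h^\ell/\pi\le(2H)^\ell,\tag{19}
$$

where $\ell$ is an exponent. Inequality (19) implies $h\le2H$, so all $w_i$ lie in $[1/(2nH),n]$. Hence $\ell$ is a valid bound on the number of dyadic intervals.

Conversely, (19) holds whenever $h\le H$, because then $1/\pi\le nH\le2^\ell$. This covers the initial point, and the point after a long iteration. It also covers the point after a short iteration with $\pi^k>\pi_1$, where $h^{k+1}\le2/\pi_1$ by (7).

It remains to consider a short iteration with $\pi\le\pi_1$. Let $r'=\min\{r,r_0\}$, and let $\alpha'\le\alpha$ be the step for which $\alpha'\beta/\pi=r'$. Then

$$
(\alpha'/\hat\alpha)^2\le\frac{\alpha'\alpha}{\hat\alpha^2}\le\frac{\alpha'}{\alpha^*}\le\frac{r'}{2900\ell^3}.
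$$

The number $\xi$ of Lemma 3.5, evaluated at $\alpha'$, therefore satisfies

$$
\xi\le145\ell^2\frac{\alpha'}{\alpha^*}+36\ell^2r'^2\le\frac{r'}{10\ell}=:x.
$$

If $\alpha'<\alpha$, then $r'=r_0$ and $(1-\varphi)^2\ge1-2\varphi_0=1-x$. In either case, Lemma 3.5 and (7) give

$$
\frac{\pi^{k+1}}{\pi^k}\ge(1-x)(1-x+r')\ge1+\frac34r',
$$

$$
\Big(\frac{h^{k+1}}{h^k}\Big)^\ell\le(1-x)^{-2\ell}\le\frac1{1-r'/5}\le1+\frac34r'.
$$

Thus the left side of (19) does not increase, and the induction is complete.

By (15) and (19), every short iteration has $\alpha\ge\kappa\pi$, with $\kappa=1/(16nH)$. Since $\beta^*\kappa\le r_0$, we have $r'\ge\beta^*\kappa$ above. So Lemma 5.3 applies with $\gamma=\beta^*\kappa/2$. Now $1/\gamma=O(n\ell^{17})$, $1/\pi_1=O(\ell^3)$ and $1/\omega_0=O(\ell^8)$. The number of iterations is therefore $O(n\ell^{25}\log(1/\epsilon))$. ∎

**Remark.** With common step lengths, the proofs use the linear constraints only through $\Delta X\bullet\Delta Z=0$. They therefore apply to the self-dual embedding [1], which supplies a starting point with $\pi^0=1$. The bounds then refer to the gap of the embedded problem.

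## Appendix. Failure of the invariant neighborhood

Fix $\beta=1/2$, $\alpha^*\le1$ and $\theta\in(0,1)$. For small $\delta>0$, we construct a problem of order $\Theta(\delta^{-2})$ and a point with $\pi=\delta^2$. One NT step under (1) from this point gives

$$
\pi^{k+1}\le(50+o(1))(1-\theta)^2\pi^k\qquad(\delta\to0).\tag{20}
$$

Let $V_0=\operatorname{diag}(\delta,2\delta)$ and $\Omega=V_0+\beta V_0^{-1}$. Let $\Pi$ be the orthogonal projection onto the line through $(1,1)^T$. Put

$$
\Delta X_0=\Omega^{1/2}\Pi\Omega^{1/2}-V_0,\qquad\Delta Z_0=\Omega^{1/2}(I-\Pi)\Omega^{1/2}-V_0.
$$

Their sum is $\beta V_0^{-1}-V_0$, and their inner product is

$$
\Gamma=(\Omega_{11}-\Omega_{22})^2/4-2\beta\sim\frac1{64\delta^2}.
$$

Append $N=\lceil\Gamma/\beta\rceil$ scalar blocks with $x=z=v$, where $v^2=1+(2-5\delta^2)/N$, so that $\mu=1$. Give each of them the direction $(s-v,\ \beta/v-s)$. As $s$ runs from $0$ to $v$, the product of these two numbers runs from $-\beta$ to $0$. Choose $s$ so that it equals $-\Gamma/N$.

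The assembled matrices satisfy $\Delta X\bullet\Delta Z=0$ and (4). Let the $A_i$ form a basis of the symmetric matrices orthogonal to $\Delta X$, and choose $b$ and $C$ so that $X=Z=V$ is feasible. Then $(\Delta X,\Delta Z)$ is the NT direction, $\hat\alpha=1$, and (1) gives $\alpha=\theta$.

In the first block, $p=\Omega^{-1/2}(1,-1)^T$ lies in the kernel of $X(1)$, and $q=\Omega^{-1/2}(1,1)^T$ lies in the kernel of $Z(1)$. By the Cauchy–Schwarz inequality,

$$
\lambda(\theta)\le\frac{(p^TX(\theta)p)(q^TZ(\theta)q)}{(p^Tq)^2}=(1-\theta)^2\frac{(p^TV_0p)(q^TV_0q)}{(p^Tq)^2}\sim25(1-\theta)^2\delta^2.
$$

Since $\mu^{k+1}>1/2$, this proves (20). For $\theta\ge0.9$, no sufficiently small $\sigma$ therefore makes the set $\pi\ge\sigma$ invariant in all dimensions.

With $\theta=1/2$, the example has $\lambda(\theta)=O(1/n)$. Thus the consequence $\lambda(\alpha)\ge t^2/(32n)$ of Theorem 4.1 has the correct order in $n$.
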